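# CONVERGENCE OF THE EDIIS ALGORITHM FOR NONEXPANSIVE MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Kelley proved that EDIIS($m$), which is Anderson acceleration with nonnegative coefficients, converges with r-factor $c^{1/(m+1)}$ for contractions with constant $c<1$. For the Euclidean norm and every depth $m\ge1$, we extend their theorem to $c=1$ and strictly improve its r-factor for every $0<c<1$. If a nonexpansive self-map of a closed convex set has a fixed point, then the distance from the iterates to the fixed point set tends to zero, with no damping, safeguard, or smoothness. Under an error bound with constant $\kappa$, which every contraction satisfies, the Chen–Kelley estimate gains a factor of two every $K$ steps, where $K$ is polynomial in $m$ and $\kappa$ and independent of $c$ and the dimension. The degree of this polynomial is large, and we do not claim that it is sharp. If the residual map has a nonsingular derivative at an interior fixed point, we also obtain a depth-independent r-factor whose dependence on the conditioning has the optimal order.

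**Key words.** nonlinear equations, Anderson acceleration, EDIIS, nonexpansive maps

**AMS subject classifications.** 65H10, 47H09

## 1. Introduction.

This paper shows that the EDIIS algorithm [10], in the residual-minimizing form studied by Chen and Kelley [6], does not need a contraction in order to converge. It is enough that the fixed point map be nonexpansive in the Euclidean norm and have a fixed point. Picard iteration can cycle under this hypothesis, so the convergence is produced by the optimization problem for the coefficients. The same argument improves the global r-factor of [6] for contractions.

The rest of this section recalls the known theory and fixes the form of the algorithm. Section 2 contains a global theorem and a local one. Section 3 gives three examples that limit what further improvement is possible.

We consider the problem $u=G(u)$ in $R^N$, with residual $F(u)=G(u)-u$. Given a fixed point $u^*$ and iterates $u_k$, we write
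$$G_k=G(u_k),\qquad F_k=F(u_k),\qquad e_k=u_k-u^*.$$
The r-factor of the iteration is $\limsup_k\|e_k\|^{1/k}$. Norms are Euclidean unless we say otherwise.

Anderson acceleration [1] of depth $m$ finds the affine combination of the last $m+1$ residuals that has the smallest norm. It then applies the same coefficients to the stored values of $G$. EDIIS($m$) allows only convex combinations.

### 1.1. Convergence theory.

Toth and Kelley [12] proved local r-linear convergence of Anderson acceleration for smooth contractions, assuming bounded coefficients. For EDIIS there is a global result.

**Theorem 1.1** ([6, Theorem 2.1]). *Let $G$ be a contraction with constant $c<1$ on a convex set $D$, with fixed point $u^*\in D$. For every $u_0\in D$ the EDIIS($m$) iterates satisfy*
$$\|e_k\|\le c^{k/(m+1)}\|e_0\|. \tag{1.1}$$

Chen and Kelley also proved that the r-factor is at most $c$ when the contraction is continuously differentiable [6, Theorem 2.2].

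Later work on nonsmooth problems restricts the depth or the map. Bian, Chen, and Kelley [2] obtained the q-factor $(3c-c^2)/(1-c)$ for $m=1$ and $c<2-\sqrt3$. For larger $m$ they treated small Lipschitz perturbations of smooth maps. Bian and Chen [3] improved the depth-one factor for composite max problems. Without the sign constraint global convergence can fail: Quartz, Liu, and De Sterck [11] found the threshold $c=(3+2\sqrt5)/11$ for $m=1$, and divergent examples for every $m\ge2$ and $c\in(0,1)$.

For nonexpansive maps, the convergence theorems known to us modify the method. Zhang, O'Donoghue, and Boyd [13] combine safeguarding, regularization, and restarts. Bian and Li [4] test each step and fall back on a damped Picard step. The theory of mean value iterations [8] works with averaged operators and conditions on the weights.

The proof of (1.1) applies to arbitrary convex coefficients, including those of Picard iteration, so it cannot reach $c=1$. Theorem 2.1 below covers all $0<c\le1$ and $m\ge1$. Under an error bound it replaces (1.1) by
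$$\|e_k\|\le 2^{-\lfloor k/K\rfloor}\,c^{k/(m+1)}\|e_0\|.$$
Unlike Theorem 1.1, it uses both the Euclidean norm and the optimality of the coefficients.

### 1.2. The EDIIS algorithm.

We label each window by the iterate it produces. Let $W_1=\{0\}$ and, for $k\ge2$,
$$W_k=\{l_k,\dots,k-1\},\qquad \max(0,k-m-1)\le l_k\le k-2,\qquad l_k\le l_{k+1}.$$
The standard choice is $l_k=\max(0,k-m-1)$. The depth may be adapted, provided that two iterates are always kept and discarded ones do not return.

For $k\ge1$, EDIIS($m$) chooses coefficients $\alpha_{kj}$ to
$$\text{minimize }\Big\|\sum_{j\in W_k}\alpha_{kj}F_j\Big\|\quad\text{subject to }\sum_{j\in W_k}\alpha_{kj}=1,\ \ \alpha_{kj}\ge0, \tag{1.2}$$
and sets
$$u_k=\sum_{j\in W_k}\alpha_{kj}G_j. \tag{1.3}$$
Any minimizer may be used. We put
$$f_k=\sum_j\alpha_{kj}F_j,\qquad w_k=\sum_j\alpha_{kj}u_j,$$
so that $u_k=w_k+f_k$.

## 2. Convergence results.

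Both theorems use the following assumption.

**Assumption 2.1.** *The set $D\subset R^N$ is closed and convex. The map $G:D\to D$ satisfies $\|G(u)-G(v)\|\le c\|u-v\|$ on $D$, where $0<c\le1$. The set $Z$ of fixed points is nonempty and $u^*\in Z$. The iterates come from EDIIS($m$) with $m\ge1$ and $u_0\in D$.*

The set $Z$ is then closed and convex, and $F$ has Lipschitz constant at most $2$. Throughout,
$$h=c^{1/(m+1)},\qquad\text{so that}\qquad c\,h^j\le h^k\le h^j\quad(j\in W_k). \tag{2.1}$$

We use two elementary facts. First, for a convex combination $x=\sum_i\mu_ix_i$ and any $v$,
$$\|v-x\|^2=\sum_i\mu_i\|v-x_i\|^2-V,\qquad V=\sum_i\mu_i\|x_i-x\|^2=\sum_{i<l}\mu_i\mu_l\|x_i-x_l\|^2. \tag{2.2}$$
Second, $f_k$ is the projection of the origin onto the convex hull of the stored residuals, so
$$\|F_j-f_k\|^2\le\|F_j\|^2-\|f_k\|^2\qquad(j\in W_k). \tag{2.3}$$

### 2.1. Global convergence.

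**Theorem 2.1.** *There is an absolute constant $P_0$ with the following property. Let Assumption 2.1 hold, let $P\ge\max(P_0,m)$ be an integer, and let $K=P^{1640}$.*

*(i) We have $\operatorname{dist}(u_k,Z)\to0$ and $F_k\to0$. If the fixed point is unique, then $u_k\to u^*$.*

*(ii) There is $j\le K$ with $\|F_j\|\le c^{j/(m+1)}\|e_0\|/P$.*

*(iii) Suppose that*
$$\|u-u^*\|\le\kappa\|F(u)\|\quad\text{for all }u\in D\text{ with }\|u-u^*\|\le\|e_0\|, \tag{2.4}$$
*and that $P\ge3\kappa$. Then for all $k\ge0$,*
$$\|e_k\|\le2^{-\lfloor k/K\rfloor}\,c^{k/(m+1)}\|e_0\|. \tag{2.5}$$

Every contraction satisfies (2.4) with $\kappa=1/(1-c)$. Hence the worst-case r-factor, over all dimensions, is strictly smaller than $c^{1/(m+1)}$ for every $c\in(0,1)$ and $m\ge1$. For fixed $\kappa$ the r-factor stays bounded away from $1$ as $c\to1$, and also at $c=1$. Parts (ii) and (iii) and their proofs hold in any real Hilbert space.

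We have not optimized the exponent $1640$, and the guaranteed gain for a single contraction is numerically tiny. For $m=1$ and small $c$, the factor in [2] is smaller. The content of the exponent is that the bounds are polynomial, with a degree that does not depend on $m$ or $N$.

To prepare the proof, translate so that $u^*=0$. By (2.1) and (2.2), the numbers $\phi_k=h^{-2k}\|u_k\|^2$ satisfy
$$\phi_k\le\sum_{j\in W_k}\alpha_{kj}\big(\phi_j-h^{-2k}\|G_j-u_k\|^2\big). \tag{2.6}$$
Dropping the last term gives (1.1), including the case $c=1$. We call any real sequence *dissipative* if it satisfies (2.6) at each of its indices $k\ge m+1$.

We call an iteration *normalized* if $\|u_k\|\le h^k$ for all $k\ge0$ and (1.2)–(1.3) hold for $k\ge m+1$. Replacing $G$ by $\theta^{-1}G(\theta\,\cdot)$ rescales the iterates and does not change $c$ or $\kappa$. In particular, if we move the origin of the index to $t$ and divide all vectors by $h^t$, a normalized iteration remains normalized.

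Small values of $c$ can be treated directly.

**Lemma 2.2.** *If $c\le1/8$ and the iteration is normalized, then*
$$\|u_k\|\le2^{-\lfloor k/(6(m+1)^2)\rfloor}h^k\qquad(k\ge0).$$

*Proof.* Let $\theta=1-1/(6(m+1))$. We claim that $\|u_k\|\le\theta h^k$ for $k\ge m+1$. By shifting and rescaling we may take $k=m+1$, so that $h^k=c$. Let $\alpha$ be the coefficient of the index $0$, with $\alpha=0$ if $0\notin W_k$. Then
$$\|u_k\|\le c\big(\alpha\|u_0\|+(1-\alpha)h\big).$$
We have $h\le8^{-1/(m+1)}\le1-1/(m+1)$, so the claim holds if $\alpha\le5/6$.

If $\alpha>5/6$, we use $\|f_k\|\le\|F_m\|$ to get
$$\alpha(1-c)\|u_0\|\le\alpha\|F_0\|\le\|f_k\|+\tfrac16(1+c)\le(1+c)\big(h^m+\tfrac16\big).$$
Since $h^m\le8^{-1/2}$, this gives $\alpha\|u_0\|\le0.67$. Hence $\|u_k\|\le0.84\,c\le\theta c$, which proves the claim.

Repeating the claim gives $\|u_k\|\le\theta^{\lfloor k/(m+1)\rfloor}h^k$, and $\theta^{6(m+1)}\le1/2$. ∎

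For larger $c$ we look for steps that are almost Picard steps from a stored iterate. A pair $j\to k$ with $k\ge m+1$ and $j\in W_k$ is a *$\sigma$-link* if
$$\|u_k-G_j\|\le\sigma h^k\qquad\text{and}\qquad\|f_k-F_j\|\le\sigma h^k.$$
A *$\sigma$-chain of length $b$* is a sequence $t_0\to t_1\to\dots\to t_b$ of $\sigma$-links.

Errors do not grow along such steps. Indeed, by (2.1), for $j\in W_k$ and $y\in D$,
$$\|u_j-y\|\le\xi h^j,\quad\|u_k-G_j\|\le\sigma h^k\quad\Longrightarrow\quad\|u_k-G(y)\|\le(\xi+\sigma)h^k. \tag{2.7}$$

The next lemma finds long chains by following the coefficients backward in time. Backward walks of this kind have been used for the Krasnosel'skiĭ–Mann iteration [7].

**Lemma 2.3.** *Let $c\ge1/8$ and let the iteration be normalized. Let $\phi_0,\dots,\phi_K\in[0,B]$ be dissipative, where $B\ge1$. Let $0<\sigma\le1$, let $b\ge1$ be an integer, and suppose that*
$$K\ge2^{35}B(mb)^6\sigma^{-4}.$$
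*Then there is a $\sigma$-chain of length $b$ in $[0,K]$, each of whose indices $t$ satisfies*
$$\phi_t\ge\max_{K/2\le k\le K}\phi_k-\sigma.$$

*Proof.* Set
$$n=6mb^2,\qquad L=12m^2b^2,\qquad\eta=2^{-22}\sigma^4L^{-2}.$$
Then $n(m+1)\le L$ and $L\lceil B/\eta\rceil\le K/2$.

The tail maxima $\Phi_k=\max_{k\le j\le K}\phi_j$ are nonincreasing and lie in $[0,B]$. So there is $k_0$ with $k_0+L\le K/2$ and $\Phi_{k_0}-\Phi_{k_0+L}\le\eta$. Put $q_k=\Phi_{k_0}-\phi_k$. Then $q_k\ge0$ on $[k_0,K]$, and $q_{k_1}\le\eta$ for some $k_1\ge k_0+L$. It suffices to find a chain on which $q\le\sigma$.

For $k_0+m+1\le k\le K$, (2.6) says that
$$q_k\ge\sum_{j\in W_k}\alpha_{kj}Q_{kj},\qquad Q_{kj}=q_j+h^{-2k}\|G_j-u_k\|^2\ge0.$$
Fix $\pi(k)\in W_k$ with $Q_{k,\pi(k)}\le q_k$. Call $k$ a *branch index* if $\pi(k)\to k$ is not a $\sigma$-link.

Let $k$ be a branch index with $q_k\le\sigma^2/4$, and let $j=\pi(k)$. Then $\|u_k-G_j\|\le\sigma h^k/2$, so we must have $\|f_k-F_j\|>\sigma h^k$. Since
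$$f_k-F_j=(u_k-G_j)-(w_k-u_j),$$
it follows that $\|w_k-u_j\|>\sigma h^k/2$. Every $i\in W_k$ satisfies $\|u_i-u_j\|\le16h^k$. Therefore the indices $i$ with $\|u_i-u_j\|>\sigma h^k/4$ carry total weight at least $\sigma/64$. One of them, which we call $\pi'(k)$, satisfies
$$\|u_{\pi'(k)}-u_{\pi(k)}\|>\sigma h^k/4,\qquad Q_{k,\pi'(k)}\le64q_k/\sigma. \tag{2.8}$$

Consider paths of $n$ backward steps that start at $k_1$. Each step goes from $k$ to $\pi(k)$, except that at most twice, at branch indices, the path may go to $\pi'(k)$. All steps start at indices at least $k_0+m+1$. By induction along the path, all values of $q$ and $Q$ on it are at most
$$\eta'=(64/\sigma)^2\eta=\big(\sigma/(32L)\big)^2\le\sigma^2/4.$$
In particular (2.8) is available at each branch index that is met. If some path has $b$ consecutive steps starting at indices that are not branch indices, those steps form the required chain.

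Suppose that no path does. Divide each half of the $n$ steps into $3mb$ blocks of $b$ steps. In every block a path that follows $\pi$ meets a branch index. We may choose one block in each half in which to use $\pi'$, and this gives at least $9m^2b^2$ distinct paths. Their endpoints lie in $[k_1-n(m+1),\,k_1-n]$, which contains only $6m^2b^2+1$ integers. So two of the paths have the same endpoint $z$.

Let $k$ be the index at which these two paths first separate. One moves to $\pi(k)$ and the other to $\pi'(k)$, and both then reach $z$ in the same number $\nu<n$ of steps. By (2.7), both $u_{\pi(k)}$ and $u_{\pi'(k)}$ lie within $8n\sqrt{\eta'}\,h^k$ of the $\nu$th Picard iterate $G^\nu(u_z)$. As $n\le L/2$, their distance is at most $\sigma h^k/4$. This contradicts (2.8). ∎

The main work is in the following proposition, whose proof applies Lemma 2.3 twice. The first application gives a chain that follows a Picard orbit. The second shows that all the iterates approach the convex hull of that orbit. On that hull $G$ is almost affine, and there the optimization must reduce the residual.

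The fact that a nonexpansive map is almost affine on the hull of a late part of an orbit comes from nonlinear ergodic theory; see Bruck [5]. Inequality (2.14) below is a variant of Zarantonello's inequality [14]. The splitting of $F_k$ in Step 4 is that of [12, 6].

**Proposition 2.4.** *There is an absolute constant $P_0\ge8$ for which the following holds. Let $c\ge1/8$, let $P\ge\max(P_0,m)$ be an integer, and let $K=P^{1640}$. If the iteration is normalized and $\phi_0,\dots,\phi_K\in[0,P]$ is dissipative, then there is $t\le K$ with*
$$\|F_t\|\le h^t/P\qquad\text{and}\qquad\phi_t\ge\max_{K/2\le k\le K}\phi_k-1/P.$$

*Proof.* All constants in $O(\cdot)$ are absolute, and we increase $P_0$ whenever necessary. Set
$$\tau=P^{-5},\quad\lambda=P^{-15},\quad S=P^{48},\quad d=\lambda/S,\quad b=P^{160},\quad\sigma=P^{-168},\quad\xi=b\sigma=P^{-8}.$$
Write $\rho_k=h^{-k}\|F_k\|$, so that $\rho_k\le2$.

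Since $2^{35}P(mb)^6\sigma^{-4}=O(P^{1639})$, Lemma 2.3 gives a $\sigma$-chain $t_0\to\dots\to t_b$. Each of its indices satisfies the required bound on $\phi$. We assume that $\rho_{t_i}>1/P$ for all $i$ and derive a contradiction in five steps.

*Step 1, a nearly rigid Picard orbit.* Shift and rescale so that $t_0=0$, retaining the earlier iterates with negative indices. Then $i\le t_i\le(m+1)i$. Let $a_i=G^i(u_0)$ and $y_i=a_{i+1}-a_i=F(a_i)$. By (2.7),
$$\|a_i\|\le c^i\le h^{t_i},\qquad\|u_{t_i}-a_i\|\le\xi h^{t_i},\qquad\|F_{t_i}-y_i\|\le2\xi h^{t_i}. \tag{2.9}$$

Each term of
$$\Psi_i=c^{-2i}\|a_i\|^2+\sum_{s=1}^Sc^{-2i}\|a_{i+s}-a_i\|^2+h^{-t_i}\|y_i\|$$
is nonnegative and nonincreasing in $i$, and $\Psi_0\le4S+3$. Because $(S+1)\lceil(4S+3)/d\rceil=O(P^{159})$, there is $i_0\le b-S-1$ with $\Psi_{i_0}-\Psi_{i_0+S+1}\le d$.

Shift and rescale again, so that $i_0=0$ and $t_0=0$. This preserves (2.9). It multiplies each term of $\Psi$ by a factor at most $1$, since $c^{i_0}\le h^{t_{i_0}}$. Consequently, for $0\le i\le S$ and $1\le s\le S$,
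$$c^2\|a_{i+s}-a_i\|^2-\|a_{i+s+1}-a_{i+1}\|^2\le dc^{2i+2},\qquad c^2\|a_i\|^2-\|a_{i+1}\|^2\le dc^{2i+2}, \tag{2.10}$$
and
$$|\rho_{t_i}-\rho_{t_l}|\le d+4\xi\qquad(0\le i,l\le S+1). \tag{2.11}$$

We next show that the residual must change along the chain. Fix $i\le S$ and let $\Delta=y_{i+1}-y_i$. Expanding about $a_{i+1}$ gives
$$\|a_{i+2}\|^2+\|a_i\|^2-2\|a_{i+1}\|^2=2\langle a_{i+1},\Delta\rangle+\|y_i\|^2+\|y_{i+1}\|^2.$$
By (2.10) and $\|a_{i+2}\|\le c\|a_{i+1}\|$, the left side is at most
$$(c^{-1}-c)^2\|a_{i+1}\|^2+dc^{2i}\le4(1-c)^2\|a_i\|^2+dc^{2i}.$$
Also $(1-c)^2\|a_i\|\le(1-c)\|y_i\|\le\|\Delta\|$. Hence
$$\|y_i\|^2\le6h^{t_i}\|\Delta\|+dh^{2t_i}.$$
Together with (2.9) and $\rho_{t_i}>1/P$, this yields
$$\|F_{t_{i+1}}-F_{t_i}\|\ge\frac{h^{t_i}}{8P^2}\qquad(0\le i\le S). \tag{2.12}$$

*Step 2, no link passes over the chain.* We claim that there is no $\tau$-link $j\to k$ with $j<t_i<k$ and $1\le i\le S$.

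Suppose that there is one, and write $t=t_i$ and $s=t_{i-1}$. Then $t\in W_k$. Also $j\in W_t$, because $l_t\le l_k$. The vectors $F_j,F_s,F_t,f_t,f_k$ all have norm at most $16h^t$. Moreover $f_t$ is within $\sigma h^t$ of $F_s$, and $f_k$ is within $\tau h^t$ of $F_j$. Applying (2.3) in the windows $W_t$ and $W_k$ therefore gives
$$\begin{aligned}\|F_j-F_s\|^2&\le\|F_j\|^2-\|F_s\|^2+O(\tau)h^{2t},\\ \|F_t-F_j\|^2&\le\|F_t\|^2-\|F_j\|^2+O(\tau)h^{2t}.\end{aligned}$$
On the other hand,
$$\|F_t\|\le\|F(G_s)\|+2\sigma h^t\le\|F_s\|+2\sigma h^t.$$
Adding the two inequalities gives $\|F_t-F_s\|^2=O(P^{-5})h^{2t}$. This contradicts (2.12) and proves the claim.

*Step 3, all iterates approach the hull of the orbit.* For $0\le k\le S$ define
$$C_k=\operatorname{conv}\{a_i:\ k/(m+1)\le i\le k\},\qquad\delta_k=h^{-2k}\operatorname{dist}(u_k,C_k)^2.$$
By (2.9), $\delta_k\le4$. We will show that
$$\delta_k\le4\lambda\qquad(S/2\le k\le S). \tag{2.13}$$

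Let $j\ge0$, and let $x=\sum_i\mu_ia_i$ be a convex combination over indices $j/(m+1)\le i\le S$. For this representation write $x^+=\sum_i\mu_ia_{i+1}$. For $v\in D$, use (2.2) twice, together with (2.10) and $c^i\le h^j$, to obtain
$$\begin{aligned}\|G(v)-x^+\|^2&=\sum_i\mu_i\|G(v)-a_{i+1}\|^2-\sum_{i<l}\mu_i\mu_l\|a_{i+1}-a_{l+1}\|^2\\&\le c^2\big(\|v-x\|^2+dh^{2j}\big).\end{aligned} \tag{2.14}$$

Let $m+1\le k\le S$ and $j\in W_k$. If $x\in C_j$, then $x^+\in C_k$. So (2.14) and (2.1) give $h^{-2k}\operatorname{dist}(G_j,C_k)^2\le\delta_j+d$. The squared distance to a convex set is convex, and therefore
$$\delta_k\le\sum_j\alpha_{kj}\delta_j+d.$$
It follows that
$$\psi_k=\lambda^{-1}\big(\delta_k+(S-k)d\big)+h^{-2k}\|u_k\|^2,\qquad0\le k\le S,$$
is dissipative, with values in $[0,6/\lambda]$.

We have $2^{35}(6/\lambda)(m(m+1))^6\tau^{-4}=O(P^{47})$. So Lemma 2.3 applies to $\psi$ on $[0,S]$. It gives a $\tau$-chain $s_0\to\dots\to s_{m+1}$ on which
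$$\psi\ge\max_{S/2\le k\le S}\psi_k-\tau.$$
The interval $(s_0,s_{m+1}]$ contains at least $m+1$ integers, so it contains some $t_i$ with $1\le i\le S$. By Step 2, $t_i$ is one of the indices $s_l$.

Since $a_i\in C_{t_i}$, (2.9) gives $\delta_{t_i}\le\xi^2\le\lambda$. Hence $\psi_{t_i}\le3$. Thus $\psi_k\le4$ for $S/2\le k\le S$, which proves (2.13).

*Step 4, estimation of $F_k$.* Let $S/2+m+1\le k\le S$. For each $j\in W_k$ choose $x_j\in C_j$ with $\|u_j-x_j\|\le2\sqrt\lambda\,h^j$. Put
$$x=\sum_j\alpha_{kj}x_j,\qquad x^+=\sum_j\alpha_{kj}x_j^+.$$
Applying (2.14) to each pair $u_j,x_j$ gives $\|u_k-x^+\|\le3\sqrt\lambda\,h^k$.

We also have $\|w_k-x\|\le2\sqrt\lambda\,h^{k-m-1}$. Applying (2.14) to the pair $w_k,x$, with $j=k-m-1$, gives $\|G(w_k)-x^+\|\le3\sqrt\lambda\,h^k$. Hence
$$\|F_k\|\le\|G(u_k)-G(w_k)\|+\|G(w_k)-u_k\|\le c\|f_k\|+6\sqrt\lambda\,h^k. \tag{2.15}$$

*Step 5, the contradiction.* Choose $i$ with $S/2+m+1\le t_i$ and $t_{i+2}\le S$. Since $\|f_k\|\le\|F_{k-1}\|$ and $c\le h$, (2.15) gives $\rho_k\le\rho_{k-1}+6\sqrt\lambda$ for $t_i<k\le t_{i+2}$. There are at most $2(m+1)$ such indices. By (2.11), then,
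$$|\rho_k-\rho_{t_i}|=O(P\sqrt\lambda)\qquad(t_i\le k\le t_{i+2}). \tag{2.16}$$

Now let $t_i+2\le k\le t_{i+1}+1$. The midpoint of $F_{k-1}$ and $F_{k-2}$ is feasible in (1.2), so
$$\|f_k\|^2\le\tfrac12\big(\|F_{k-1}\|^2+\|F_{k-2}\|^2\big)-\tfrac14\|F_{k-1}-F_{k-2}\|^2.$$
Because $m\ge1$, we have $c\le h^2$. Squaring (2.15) therefore gives
$$\tfrac14c^2h^{-2k}\|F_{k-1}-F_{k-2}\|^2\le\tfrac12\big(\rho_{k-1}^2+\rho_{k-2}^2\big)-\rho_k^2+O(\sqrt\lambda).$$
By (2.16) the right side is $O(P\sqrt\lambda)$. Take square roots and sum over these values of $k$, of which there are at most $m+1$. We obtain
$$\|F_{t_{i+1}}-F_{t_i}\|=O(P^{3/2}\lambda^{1/4})\,h^{t_i}=O(P^{-9/4})\,h^{t_i}.$$
This contradicts (2.12) when $P_0$ is large enough. ∎

*Proof of Theorem 2.1.* We may assume that $u^*=0$ and $\|u_0\|=1$. The iteration is then normalized, by (2.6). If $c\le1/8$, all three assertions follow from Lemma 2.2 and $\|F_k\|\le2\|u_k\|$. So let $c>1/8$.

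Apply Proposition 2.4 to $\phi_k=h^{-2k}\|u_k\|^2$. The index $t$ that it provides proves (ii).

Under the hypotheses of (iii), this index satisfies $\phi_t\le\kappa^2/P^2\le1/9$. Hence $\phi_k\le1/9+1/P\le1/4$ for $K/2\le k\le K$. By (2.6) this bound persists for all $k\ge K/2$. So the sequence $u_K,u_{K+1},\dots$, divided by $h^K/2$, is again normalized. Its terms satisfy the error bound with the same $\kappa$. Repeating the argument proves (2.5).

For $c<1$, part (i) follows from (1.1). Let $c=1$, and put $\gamma_k=\operatorname{dist}(u_k,Z)^2\in[0,1]$. The set $Z$ is convex and $\operatorname{dist}(G_j,Z)\le\operatorname{dist}(u_j,Z)$. Therefore
$$\gamma_k\le\sum_j\alpha_{kj}\gamma_j. \tag{2.17}$$
Thus $\phi_k=(P-1)\gamma_k+\|u_k\|^2$ is dissipative, with values in $[0,P]$. Proposition 2.4 gives $t$ with $\|F_t\|\le1/P$ and
$$\gamma_k\le\gamma_t+\frac2{P-1}\qquad(K/2\le k\le K).$$
By (2.17) this bound holds for all $k\ge K/2$.

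Now let $P\to\infty$. The points $u_t$ lie in a compact subset of $D$ and their residuals tend to zero, so $\gamma_t\to0$. Hence $\gamma_k\to0$. Finally, $\|F_k\|\le2\sqrt{\gamma_k}$. ∎

### 2.2. Local convergence.

When $G$ is differentiable at the solution, the asymptotic rate is much better than (2.5) and does not depend on the depth. The first term of the minimum below is essentially the factor of [6, Theorem 2.2]; see also [4], where differentiability is required only at $u^*$. The second term remains below $1$ when $c=1$. A different two-step estimate, for unconstrained Anderson acceleration with $m=1$ and $\|G'(u^*)\|<1$, is given in [11].

**Theorem 2.5.** *Let Assumption 2.1 hold. Suppose that $u^*$ is interior to $D$, that $G$ is differentiable at $u^*$ with $M=G'(u^*)$, and that $I-M$ is nonsingular. Let $\kappa_*=\|(I-M)^{-1}\|$. Then, from every $u_0\in D$, the iterates converge to $u^*$ and*
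$$\limsup_{k\to\infty}\|e_k\|^{1/k}\le\min\Big\{\|M\|,\ \Big(1+\frac1{6\kappa_*^2}\Big)^{-1/4}\Big\}. \tag{2.18}$$

*Proof.* The point $u^*$ is isolated in the convex set $Z$, so it is the only fixed point. Theorem 2.1 gives $u_k\to u^*$. For large $k$ we have $\|e_k\|\le2\kappa_*\|F_k\|$, so it suffices to estimate the residuals.

Let $E_k=\max\{\|F_j\|:\ k-m-2\le j\le k-1\}$. For $l\in\{k-1,k\}$, differentiability gives
$$e_l=M(w_l-u^*)+o(E_k),\qquad f_l=(M-I)(w_l-u^*)+o(E_k).$$
Since $F_l=(M-I)e_l+o(E_k)$, it follows that
$$F_l=Mf_l+o(E_k). \tag{2.19}$$
Note that $\|M\|\le c\le1$. In particular,
$$\|F_k\|\le\|M\|\,\|F_{k-1}\|+o(E_k). \tag{2.20}$$

Define
$$x=\|F_{k-2}\|^2-\|f_{k-1}\|^2,\qquad y=\|F_{k-1}\|^2-\|f_k\|^2,\qquad z=\|F_{k-2}\|^2-\|f_k\|^2.$$
These numbers are nonnegative, and (2.19) gives $x+y\le z+o(E_k^2)$. Apply the triangle inequality through the points $f_k$ and $F_{k-2}$, and use (2.3) three times. This gives
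$$\|F_{k-1}-f_{k-1}\|\le\sqrt y+\sqrt z+\sqrt x\le(1+\sqrt2)\sqrt z+o(E_k).$$
By (2.19) again,
$$\|f_k\|\le\|F_{k-1}\|\le\|f_{k-1}\|+o(E_k)\le\kappa_*\|F_{k-1}-f_{k-1}\|+o(E_k).$$
As $(1+\sqrt2)^2<6$, we conclude that
$$\|f_k\|^2\le6\kappa_*^2\big(\|F_{k-2}\|^2-\|f_k\|^2\big)+o(E_k^2).$$
With $\gamma=(1+1/(6\kappa_*^2))^{-1/4}$, this and (2.19) yield
$$\|F_k\|\le\gamma^2\|F_{k-2}\|+o(E_k). \tag{2.21}$$

Let $\gamma<r<1$, and choose $\epsilon>0$ with $\gamma^2r^{-2}+\epsilon r^{-m-2}\le1$. For large $k$ the remainder in (2.21) is at most $\epsilon E_k$. Induction then gives $\|F_k\|=O(r^k)$. If $\|M\|<1$, the same argument applied to (2.20) gives $\|F_k\|=O(r^k)$ for every $r\in(\|M\|,1)$. ∎

For a rotation of the plane by a right angle, Picard iteration cycles. By (2.18), EDIIS has r-factor at most $(6/7)^{1/4}$ on this problem, at every depth.

## 3. Examples.

All three examples can be checked by hand. They use the standard windows.

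**Example 3.1, the dependence on conditioning.** Identify $R^2$ with the complex plane. Let $G(u)=\zeta u$, where
$$\zeta=re^{i\theta},\qquad r=(\cos m\theta)^{1/m},\qquad0<m\theta<\pi/2.$$
Concavity of $\log\cos$ gives $r^{-j}\cos j\theta\ge1$ for $0\le j\le m$. Along the Picard sequence, therefore, $\langle F_j,F_{k-1}\rangle\ge\|F_{k-1}\|^2$ for all $j\in W_k$. This means that $f_k=F_{k-1}$. Since $F$ is linear and injective, $w_k=u_{k-1}$, and EDIIS coincides with Picard iteration.

As $\theta\to0$ we have $\kappa_*=|1-\zeta|^{-1}\sim1/\theta$, and the r-factor is
$$r=1-\big(m/2+o(1)\big)\kappa_*^{-2}.$$
So, for fixed $m$, the order $\kappa_*^{-2}$ of the gain in (2.18) is optimal. Regarding $G$ as a map with $c=1$, we also see that the exponent in Theorem 2.1 cannot be reduced below $2$.

**Example 3.2, the dependence on depth.** Let $0<c\le1$, $a=c/2$, and $\zeta=-a^2/(1+2a)$. Let $G:R\to R$ satisfy $G(0)=0$ and interpolate linearly between the values
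$$G(\zeta^n)=-a\zeta^n,\qquad G(-a\zeta^n)=0\qquad(n\in\mathbb Z).$$
Then $G(\zeta u)=\zeta G(u)$. The slopes have absolute values $a/(1-a|\zeta|)$ and $a^2/(1+a)$, both at most $c$. Since $uG(u)\le0$, the bound (2.4) holds with $\kappa=1$.

Start from $u_0=1$, so that $u_1=-a$. The residuals $F_0=-(1+a)$ and $F_1=a$ cancel with the weights $a/(1+2a)$ and $(1+a)/(1+2a)$. These weights are optimal as long as both indices are in the window, and they give $u_2=\dots=u_{m+1}=\zeta$.

In $W_{m+2}$ all residuals are positive, and the smallest is $F(\zeta)=(1+a)|\zeta|<a$. So $u_{m+2}=-a\zeta$. The pattern now repeats, with $u_{k+m+1}=\zeta u_k$.

For this choice of minimizers the r-factor is
$$|\zeta|^{1/(m+1)}\ge(c^2/8)^{1/(m+1)}.$$
Thus a bound that allows arbitrary minimizers, as (2.5) does, must depend on $m$. For the same reason, differentiability cannot be dropped from Theorem 2.5.

**Example 3.3, the role of the norm.** Let $N=m+1$, and use the $\ell^\infty$ norm both for the Lipschitz condition and in (1.2). The isometry
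$$G(x)=(-x_N,x_1,\dots,x_{N-1})$$
satisfies $G^N=-I$, so $I-G$ is nonsingular. Choose $u_0$ with $F_0=(1,\dots,1)$.

The Picard residuals are sign vectors, and consecutive ones differ in exactly one coordinate. Any $m+1$ consecutive residuals therefore share a coordinate, and every convex combination of them has norm $1$. The Picard coefficients are thus always optimal, and with them the iteration cycles. Theorem 2.1 does not hold for arbitrary norms.

## 4. Conclusions.

In the Euclidean norm, undamped EDIIS of any depth $m\ge1$ approaches the fixed point set of every nonexpansive self-map of a closed convex set that has a fixed point. Under an error bound, the convergence is r-linear, with a factor strictly below $c^{1/(m+1)}$ for every $0<c\le1$. The estimates do not depend on the dimension.

We have not determined the best exponent in Theorem 2.1; we know only that it lies between $2$ and $1640$. Theorem 2.5 shows that $2$ is the correct asymptotic exponent at a nonsingular interior point of differentiability. When the fixed point is not unique, we have proved convergence of the distance to the fixed point set, but not convergence to a single point.

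## REFERENCES

[1] D. G. Anderson, *Iterative procedures for nonlinear integral equations*, J. ACM, 12 (1965), pp. 547–560.

[2] W. Bian, X. Chen, and C. T. Kelley, *Anderson acceleration for a class of nonsmooth fixed-point problems*, SIAM J. Sci. Comput., 43 (2021), pp. S1–S20.

[3] W. Bian and X. Chen, *Anderson acceleration for nonsmooth fixed point problems*, SIAM J. Numer. Anal., 60 (2022); arXiv:2209.10336.

[4] W. Bian and Z. Li, *A nonmonotone globalization framework for Anderson acceleration for contractive and nonexpansive fixed point problems*, arXiv:2609.28950, 2026.

[5] R. E. Bruck, *On the almost-convergence of iterates of a nonexpansive mapping in Hilbert space and the structure of the weak ω-limit set*, Israel J. Math., 29 (1978), pp. 1–16.

[6] X. Chen and C. T. Kelley, *Convergence of the EDIIS algorithm for nonlinear equations*, SIAM J. Sci. Comput., 41 (2019), pp. A365–A379.

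[7] R. Cominetti, J. A. Soto, and J. Vaisman, *On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis*, Israel J. Math., 199 (2014), pp. 757–772.

[8] P. L. Combettes and L. E. Glaudin, *Quasinonexpansive iterations on the affine hull of orbits: From Mann's mean value algorithm to inertial methods*, SIAM J. Optim., 27 (2017); arXiv:1704.03563.

[10] K. N. Kudin, G. E. Scuseria, and E. Cancès, *A black-box self-consistent field convergence algorithm: One step closer*, J. Chem. Phys., 116 (2002), pp. 8255–8261.

[11] T. Quartz, J. Liu, and H. De Sterck, *On the global convergence of Anderson acceleration*, arXiv:2612.02735, 2026.

[12] A. Toth and C. T. Kelley, *Convergence analysis for Anderson acceleration*, SIAM J. Numer. Anal., 53 (2015), pp. 805–819.

[13] J. Zhang, B. O'Donoghue, and S. Boyd, *Globally convergent type-I Anderson acceleration for nonsmooth fixed-point iterations*, SIAM J. Optim., 30 (2020), pp. 3170–3197.

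[14] E. H. Zarantonello, *Projections on convex sets in Hilbert space and spectral theory*, in Contributions to Nonlinear Functional Analysis, Academic Press, New York, 1971, pp. 237–424.
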